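\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bS{\mathbf{S}}
\def\bW{\mathbf{W}} \def\bY{\mathbf{Y}} \def\bZ{\mathbf{Z}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bPhi{\boldsymbol{\Phi}}
\def\RR{\mathbb{R}} \def\CC{\mathbb{C}} \def\EE{\mathbb{E}} \def\PP{\mathbb{P}}
\def\calE{\mathcal{E}} \def\calL{\mathcal{L}} \def\calS{\mathcal{S}} \def\calT{\mathcal{T}}
\def\nnz{\mathrm{nnz}} \def\sr{\mathrm{sr}} \def\F{\mathrm{F}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Tensor Sparsification below $d^{k/2}$\\ via a Change of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse approximation of a $k$th order $d\times\cdots\times d$ tensor in spectral norm needs about $d^{k/2}$ entries in the worst case. We ask whether this remains true when the coordinate tensors are replaced by other rank-one tensors, still chosen before the data are seen. For every $k\ge 6$ it does not. Up to logarithmic factors, $d^{\alpha_k}$ rank-one tensors suffice for any fixed accuracy relative to the Frobenius norm, where $\alpha_k<k/2$ and $\alpha_k\le 0.475k+1$. The sketch is linear, unbiased and computable in polynomial time. Moreover, the span of a single family of this size approximates all tensors at once. The gain comes from large spaces of tensors whose stable rank polynomially exceeds their CP rank. We also determine, for all $k\ge3$ and up to logarithmic factors, what can be gained from orthonormal bases chosen with full knowledge of the tensor. In the worst case, nothing does better than truncating the higher order singular value decomposition (HOSVD) and sparsifying its core.
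\end{abstract}

\section{Introduction}

Large multiway arrays are expensive to store and to compute with, so they are often replaced by sketches with few nonzero coefficients. In signal and image processing one rarely looks for such a sketch in the original coordinates. One first applies a transform along each mode, such as a Fourier basis, a redundant frame or a basis of singular vectors, and then discards coefficients. This article studies how much such transforms can help when the tensor is arbitrary and the error is measured in spectral norm.

Without a transform the problem is well understood. Entrywise sampling was analyzed by \cite{AM07} for matrices, and by \cite{NDT15} and \cite{BS15} for tensors. Our starting point is Theorem 1 of \cite{XY17}. It implies that every $k$th order tensor $\bA\in\RR^{d\times\cdots\times d}$ has an approximation $\hat\bA$ with
\begin{equation}\label{eq:goal}
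\|\hat\bA-\bA\|\le\eta\|\bA\|_\F
\end{equation}
and with $\tilde O(n_0(d,\eta))$ nonzero entries, where
\begin{equation}\label{eq:XY}
n_0(d,\eta)=\min\left\{d^k,\ \frac{d}{\eta^2}+\frac{d^{k/2}}{\eta}\right\}.
\end{equation}
Here $\|\cdot\|$ is the spectral norm, and $\tilde O$ hides powers of $\log d$ and constants depending on $k$. A relative error $\varepsilon$ in spectral norm corresponds to $\eta=\varepsilon\,\sr(\bA)^{-1/2}$, where $\sr(\bA)=\|\bA\|_\F^2/\|\bA\|^2$ is the stable rank. Recent work on sparse random tensors has sharpened the logarithmic factors \citep{LP26,ZZ26,DW26}. The power $d^{k/2}$ cannot be lowered. Indeed, if all entries of $\bA$ equal $d^{-k/2}$ and $\eta=1/2$, then the entries of $\hat\bA$ are at most $3/2$ and sum to at least $d^{k/2}/2$.

A tensor that is sparse after a transform along each mode is a combination of few rank-one tensors from a prescribed family, or \emph{dictionary}. We therefore ask: \emph{is $d^{k/2}$ the price of using the coordinate tensors, or of using any rank-one tensors fixed in advance?} The second answer looks plausible, and it is correct for matrices and for orthogonal dictionaries. Our main result is that it is wrong for every $k\ge6$. We construct a random dictionary, independent of $\bA$, that achieves \eqref{eq:goal} with
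\begin{equation}\label{eq:main}
\tilde O\left(\frac{d^{\beta_k}}{\eta^2}+\frac{d^{\alpha_k}}{\eta}\right)
\end{equation}
rank-one tensors, where $\beta_k<\alpha_k<k/2$ and $\alpha_k\le0.475k+1$. After tuning one parameter, the construction improves on \eqref{eq:XY} by a power of $d$ whenever $d^{k/2}/\eta$ exceeds $d/\eta^2$ by a power of $d$. We know of no earlier exponent below $k/2$ for rank-one tensors fixed in advance.

The mechanism has no matrix analogue: the stable rank of a tensor can exceed its CP rank. The basic example is the $W$ tensor, which \cite{EU21} showed to be extremal at border rank two. We use its Kronecker powers, restricted to balanced set partitions. The low rank of such tensors is familiar from algebraic complexity \citep[see, e.g.,][]{Pratt24}. Their individual spectral norms are also understood, because the complex spectral norm is multiplicative when one factor is nonnegative \citep{ZCH10}. For sketching we need to control signed combinations of many such tensors that share the same rank-one terms. The inequality that does this is our main technical contribution.

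We then turn to transforms that depend on the data. If arbitrary rank-one tensors may be chosen after seeing $\bA$, then $\eta^{-2}$ of them suffice \citep{VKKV05}. For matrices the singular value decomposition achieves this with orthonormal bases. For $k\ge3$ we show that the best orthonormal bases only replace $d$ by $\min\{d,\eta^{-2}\}$ in \eqref{eq:XY}. The sparsest orthogonal Tucker core thus has about $\eta^{-(k+1)}$ entries in the worst case.

These results count rank-one terms. They are not bounds on sketches of unrestricted form: with dense Gaussian tensors in place of rank-one tensors, $O(d/\eta^2)$ terms suffice by a standard net argument. We do not claim that $\alpha_k$ is optimal, and the question about fixed dictionaries remains open for $k=3,4,5$.

Section~\ref{sec:dict} presents the dictionary and its guarantees. Section~\ref{sec:hosvd} treats orthonormal bases. The proofs are in Section~\ref{sec:proofs}, with two routine lemmas in the Appendix.

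\section{Sparsification in a Fixed Dictionary}\label{sec:dict}

Throughout, $k$ is fixed, $C$ and $c$ denote positive constants that depend only on $k$, and logarithms are natural. The spectral norm is
\[
\|\bB\|=\sup_{\|u_1\|=\cdots=\|u_k\|=1}|\langle\bB,u_1\otimes\cdots\otimes u_k\rangle|,
\]
and its dual is the nuclear norm $\|\cdot\|_*$. We write $\|\bB\|_\CC$ for the same supremum over complex unit vectors, so that $\|\bB\|\le\|\bB\|_\CC$. If each $u_j$ is restricted to a $1/(2k)$-net of its sphere, the supremum drops by a factor of at most two. For matrices $G=(G_1,\dots,G_k)$, we write $G\cdot\bB$ for the tensor obtained by applying $G_j$ along the $j$th mode for every $j$.

We first explain what any improvement on $d^{k/2}$ must involve. Consider the rank-one tensors $\bv$ whose factors have entries $\pm d^{-1/2}$. Suppose that at least half of them lie within spectral distance $1/2$ of a subspace $\calL$ of dimension at most $n$. The squared length of the projection of $\bv$ on $\calL$ has mean at most $n/d^k$. It is therefore at most $2n/d^k$ for one of the well approximated $\bv$. Its approximant $\bB\in\calL$ has $\langle\bB,\bv\rangle\ge1/2$ and $\|\bB\|\le3/2$, and hence
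\[
\sr(\bB)\ge\frac{d^k}{18n}.
\]
Now let $\calL$ be spanned by $n$ rank-one tensors. If they are orthogonal, or if $k=2$, then $\sr(\bB)\le n$ and so $n\ge d^{k/2}/5$. To lower the exponent, $\calL$ must contain tensors whose stable rank is polynomially larger than their CP rank.

We build such tensors from set partitions. Choose integers $6\le\kappa\le k$ and $s\ge1$, and put
\[
q=\lfloor k/\kappa\rfloor,\qquad t=2\kappa s,\qquad \ell=qt,\qquad m=\binom ts,\qquad M=\frac{(\kappa s)!}{(s!)^\kappa}.
\]
Index the standard basis of $\RR^m$ by the $s$-element subsets $I$ of $[t]$. For $T\subset[t]$ with $|T|=t/2$, let
\[
\bW_T=M^{-1/2}\sum e_{I_1}\otimes\cdots\otimes e_{I_\kappa},
\]
where the sum is over the $M$ ordered partitions of $T$ into $\kappa$ sets of size $s$. These tensors are orthonormal. For $x\in\{\pm1\}^t$, write $x^I=\prod_{a\in I}x_a$ and $h_x=(x^I)_{|I|=s}\in\RR^m$. Then
\begin{equation}\label{eq:fourier}
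\bW_T=M^{-1/2}\,2^{-t}\sum_{x\in\{\pm1\}^t}x^T\,h_x^{\otimes\kappa}.
\end{equation}
To see this, note that the average over $x$ selects the tuples $(I_1,\dots,I_\kappa)$ whose symmetric difference is $T$. Since $|T|=\kappa s$, these are exactly the partitions of $T$.

Divide the first $q\kappa$ modes into $q$ consecutive groups of size $\kappa$. Set $m_j=m$ for these modes and $m_j=1$ for the remaining ones. Let $\calT$ be the set of tuples $\tau=(T_1,\dots,T_q)$ of subsets of $[t]$ of size $t/2$, and regard
\[
\bW_\tau=\bW_{T_1}\otimes\cdots\otimes\bW_{T_q}
\]
as an $m_1\times\cdots\times m_k$ tensor. By \eqref{eq:fourier}, all these orthonormal tensors lie in the span of the same $2^\ell$ rank-one tensors. They fill a large part of that span, since $|\calT|\ge2^\ell(t+1)^{-q}$. Algorithm~\ref{algo} places random copies of this configuration in $\RR^{d\times\cdots\times d}$.

\begin{algorithm}
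\caption{Sketching with Set Partition Tensors}\label{algo}
\begin{algorithmic}[1]
\State Input: $\bA\in\RR^{d\times\cdots\times d}$, parameters $\kappa$ and $s$, number of rounds $N$.
\For{$i=1,\dots,N$}
\State Draw $G=(G_1,\dots,G_k)$, with $G_j\in\RR^{d\times m_j}$ and all entries independent $N(0,1)$.
\State Add to the dictionary the $2^\ell$ rank-one tensors
\[
G\cdot\big(h_{x_1}^{\otimes\kappa}\otimes\cdots\otimes h_{x_q}^{\otimes\kappa}\big),\qquad x_1,\dots,x_q\in\{\pm1\}^t.
\]
\State Set $\bZ_i=|\calT|^{-1}\sum_{\tau\in\calT}\langle\bA,G\cdot\bW_\tau\rangle\;G\cdot\bW_\tau$.
\EndFor
\State Output: $\hat\bA=N^{-1}(\bZ_1+\cdots+\bZ_N)$.
\end{algorithmic}
\end{algorithm}

The dictionary has $n=2^\ell N$ elements and does not depend on $\bA$. By \eqref{eq:fourier}, $\hat\bA$ is a linear combination of them, with coefficients that are linear in their inner products with $\bA$. The performance is governed by the number $\rho_\kappa>0$ defined by
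\begin{equation}\label{eq:rho}
\rho_\kappa^2=\sqrt2\left(1-\frac1\kappa\right)\left(1+\frac{\kappa^2-4\kappa-1}{2\kappa(\kappa-1)(\kappa-2)}\right)^{-(\kappa-2)}.
\end{equation}
We have $\rho_6^2=0.9851\ldots$ and $\rho_{25}^2=0.8808\ldots$, both less than one.

\begin{theorem}\label{thm:sketch}
Let $d$ be sufficiently large in terms of $k$. Suppose that $m\le d^{1-2/k}$ and $d^{-k}\le\eta<1$. There is a choice of $N$, not depending on $\bA$, for which Algorithm~\ref{algo} uses
\[
n\le C\left(2^\ell\,\frac{d}{\eta^2}+\rho_\kappa^{\ell}\,\frac{d^{k/2}}{\eta}\log^{2k}d\right)
\]
rank-one tensors and has the following property. For every $\bA$, we have $\EE\hat\bA=\bA$, and $\|\hat\bA-\bA\|\le\eta\|\bA\|_\F$ with probability at least $1-d^{-1}$.
\end{theorem}

Since $m\ge(2\kappa)^s\ge e^{2s}$, the hypothesis on $m$ gives
\begin{equation}\label{eq:ell}
t\le\ell\le k\log d,
\end{equation}
so the algorithm runs in polynomial time. Compared with \eqref{eq:XY}, the first term has grown by a factor $2^\ell$ and the second is multiplied by $\rho_\kappa^\ell$. Suppose that $\eta\ge d^{1-k/2+\delta}$ for some fixed $\delta>0$, so that the second term of \eqref{eq:XY} is at least $d^\delta$ times the first. Taking $\kappa=6$ and $s$ a small multiple of $\log d$ then saves a power of $d$. Taking $s$ close to its largest admissible value gives \eqref{eq:main}, along with a version that holds for all tensors simultaneously.

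\begin{theorem}\label{thm:uniform}
For every $k\ge6$ there are exponents $\beta_k<\alpha_k<k/2$, with $\alpha_k\le0.475k+1$, such that the following hold for all sufficiently large $d$.
\begin{enumerate}
\item[(i)] The conclusion of Theorem~\ref{thm:sketch} holds with $n=\tilde O(d^{\beta_k}\eta^{-2}+d^{\alpha_k}\eta^{-1})$, for suitable $\kappa$ and $s$.
\item[(ii)] For every $\eta\in(0,1)$ there are $n=\tilde O(d^{\beta_k}\eta^{-4}+d^{\alpha_k}\eta^{-2})$ rank-one tensors $\bPhi_1,\dots,\bPhi_n$ such that
\[
\min_{c_1,\dots,c_n\in\RR}\Big\|\bA-\sum_{i=1}^nc_i\bPhi_i\Big\|\le\eta\|\bA\|_\F\qquad\text{for all }\bA.
\]
Moreover, if $\tilde\bA$ minimizes the nuclear norm subject to $\langle\tilde\bA,\bPhi_i\rangle=\langle\bA,\bPhi_i\rangle$ for all $i$, then $\|\tilde\bA-\bA\|_\F\le2\eta\|\bA\|_*$.
\end{enumerate}
\end{theorem}

For example, the proof gives $\alpha_6<2.983$ and $\alpha_{25}<11.91$.

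Both theorems rest on a deterministic inequality. Identify $\tau\in\calT$ with its indicator vector in $\{0,1\}^\ell$. An array $g=(g_\tau)_{\tau\in\calT}$, extended by zero, is then a $2\times\cdots\times2$ tensor of order $\ell$, and $\|g\|_\CC$ denotes its complex spectral norm.

\begin{theorem}\label{thm:norm}
For all real coefficients $(g_\tau)_{\tau\in\calT}$,
\[
\Big\|\sum_{\tau\in\calT}g_\tau\bW_\tau\Big\|\le t^{k/2}\,\rho_\kappa^{\ell}\,\|g\|_\CC.
\]
\end{theorem}

The supremum on the left involves a number of variables exponential in $t$, while the one on the right involves only $O(\ell)$. For random signs $g_\tau$, a union bound therefore shows that $\|g\|_\CC$ is at most polynomial in $\ell$. The tensor on the left then has CP rank at most $2^\ell$ and stable rank at least $(2/\rho_\kappa^2)^\ell$, up to a power of $\ell$.

\section{Sparsification via HOSVD}\label{sec:hosvd}

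We now let the transforms depend on the tensor, but require them to be orthogonal. For a cubic tensor $\bA$, define
\[
\nu(\bA,\eta)=\min\big\{\nnz(\bS):\ \|\bA-U\cdot\bS\|\le\eta\|\bA\|_\F,\ \ U_1,\dots,U_k\text{ orthogonal}\big\},
\]
where $\bS$ has the same size as $\bA$ and $\nnz$ counts nonzero entries. This is an approximate version of the strong orthogonal rank of \cite{Kolda01}. Let $\nu_k(d,\eta)$ be its maximum over all $k$th order cubic tensors with side at most $d$.

A natural strategy is to truncate the HOSVD of \cite{LMV00} and apply the entrywise scheme of \cite{XY17} to the core. For matrices this is wasteful, because the core is already diagonal. For every higher order it is optimal in the worst case.

\begin{theorem}\label{thm:orth}
Let $k\ge3$, $\eta\in(0,1)$ and $d_\eta=\min\{d,\eta^{-2}\}$. Then
\[
\frac{c\,n_0(d_\eta,\eta)}{\log^{k+1}(3d_\eta)}\le\nu_k(d,\eta)\le C\,n_0(d_\eta,\eta)\log^C(3d_\eta).
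\]
In particular, $\sup_d\nu_k(d,\eta)$ is of order $\eta^{-(k+1)}$, up to powers of $\log(3/\eta)$.
\end{theorem}

When $\eta\le d^{-1/2}$, optimizing over all orthonormal bases thus gains at most a logarithmic factor over \eqref{eq:XY}. Together with Theorem~\ref{thm:sketch}, this gives a separation. For $k\ge6$ and $d^{1-k/2+\delta}\le\eta\le d^{-1/2}$, a dictionary drawn without looking at the tensor needs polynomially fewer terms, in the worst case, than orthonormal bases chosen with full knowledge of it.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:sketch}}

By homogeneity we may assume $\|\bA\|_\F=1$. We use Theorem~\ref{thm:norm}, which is proved independently in Section~\ref{sec:norm}. Put
\[
b=2^{-\ell}\rho_\kappa^\ell\,d^{k/2-1}\log^{2k}d.
\]

\begin{lemma}\label{lem:conc}
Under the hypotheses of Theorem~\ref{thm:sketch}, there are events $\calE_1,\dots,\calE_N$, depending on $\bA$, such that $\PP(\calE_i^c)\le d^{-5k}$ and
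\[
\PP\left(\Big\|\frac1N\sum_{i=1}^N\mathbf 1_{\calE_i}\bZ_i-\bA\Big\|>\eta\right)\le2\exp\big(Cd-cN\min\{\eta^2,\eta/b\}\big).
\]
\end{lemma}

\begin{proof}
Consider a single round and drop the index $i$. Independence of the Gaussian entries gives
\begin{equation}\label{eq:iso}
\EE\,\langle\bB,G\cdot\bW\rangle\langle\bB',G\cdot\bW'\rangle=\langle\bB,\bB'\rangle\langle\bW,\bW'\rangle
\end{equation}
for all real tensors of the appropriate sizes. In particular $\EE\bZ=\bA$. We also use Gaussian hypercontractivity \citep[Chapter 5]{Janson97}: a real polynomial $f$ of degree at most $k$ in Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$. The same holds for complex $f$, because $\|f\|_{L^p}^2\le\|\mathrm{Re}f\|_{L^p}^2+\|\mathrm{Im}f\|_{L^p}^2$.

\paragraph{The event $\calE$.} Let $g_\tau=\langle\bA,G\cdot\bW_\tau\rangle$ and
\[
\calE=\Big\{\|g\|_\CC\le2e\log^kd\ \text{ and }\ \max_j\|G_j\|\le3\sqrt d\Big\}.
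\]
Let $z$ be a tensor product of $\ell$ unit vectors in $\CC^2$. The polynomial $f=\sum_{\tau\in\calT}z_\tau g_\tau$ has degree $k$. By \eqref{eq:iso}, the $g_\tau$ are orthonormal in $L^2$, so $\|f\|_{L^2}\le1$. Markov's inequality with $p=\log^2d$ gives
\[
\PP(|f|>e\log^kd)\le\exp(-\log^2d).
\]
The unit sphere of $\CC^2$ has a $1/(2\ell)$-net with at most $(5\ell)^4$ points. By \eqref{eq:ell}, $(5\ell)^{4\ell}\le\exp(\frac12\log^2d)$ for large $d$. Also $\PP(\|G_j\|>3\sqrt d)\le e^{-d/2}$, since $m_j\le d$. Hence
\[
\PP(\calE^c)\le\exp\big(-\tfrac12\log^2d\big)+ke^{-d/2}\le d^{-5k}.
\]

\paragraph{Bounds in a fixed direction.} Fix unit vectors $u_1,\dots,u_k$, and let $\bu=u_1\otimes\cdots\otimes u_k$ and $X=\langle\bZ,\bu\rangle$. Then $X$ is an average of the products $g_\tau\langle\bu,G\cdot\bW_\tau\rangle$. Each factor has $L^8$ norm at most $7^{k/2}$, so
\begin{equation}\label{eq:L4}
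\|X\|_{L^4}\le7^k.
\end{equation}
We can also write
\[
X=|\calT|^{-1}\Big\langle\sum_\tau g_\tau\bW_\tau,\ G_1^\top u_1\otimes\cdots\otimes G_k^\top u_k\Big\rangle.
\]
Let $\xi=\max_j\|G_j^\top u_j\|$. By Theorem~\ref{thm:norm}, \eqref{eq:ell} and the bound $|\calT|\ge2^\ell(t+1)^{-q}$,
\[
|X|\le C\,2^{-\ell}\rho_\kappa^\ell\,\xi^k\log^{2k}d\qquad\text{on }\calE.
\]
Put $\zeta=(\xi-\sqrt m)_+$. Each $G_j^\top u_j$ is a standard Gaussian vector of dimension at most $m$, so $\PP(\zeta>x)\le ke^{-x^2/2}$ for $x>0$. On $\calE$ we have $\zeta\le3\sqrt d$. Since $m^{k/2}\le d^{k/2-1}$, it follows that on $\calE$
\[
\xi^k\le2^k(m^{k/2}+\zeta^k)\le Cd^{k/2-1}(1+\zeta^2).
\]
Thus $X'=X\mathbf 1_\calE$ satisfies $|X'|\le C_1b(1+\zeta^2)$ for a constant $C_1$. For $|\lambda|\le1/(8C_1b)$, the Cauchy--Schwarz inequality and \eqref{eq:L4} give
\[
\EE\big[X'^2e^{|\lambda X'|}\big]\le\|X\|_{L^4}^2\big(\EE e^{(1+\zeta^2)/4}\big)^{1/2}\le C.
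\]
As $e^x\le1+x+x^2e^{|x|}/2$, we obtain $\EE e^{\lambda(X'-\EE X')}\le e^{C\lambda^2}$ for these $\lambda$.

\paragraph{Completing the proof of Lemma~\ref{lem:conc}.} By Chernoff's bound, the average of $N$ independent copies of $X'$ is within $\eta/4$ of $\EE X'$, except with probability $2\exp(-cN\min\{\eta^2,\eta/b\})$. By \eqref{eq:L4},
\[
|\EE X'-\langle\bA,\bu\rangle|\le7^k\,\PP(\calE^c)^{1/2}\le\eta/4
\]
for large $d$. Finally, take a union bound over a product of $1/(2k)$-nets, which has at most $(1+4k)^{kd}$ points.
\end{proof}

To prove the theorem, take $N=\lceil C'd(\eta^{-2}+b/\eta)\rceil$ with $C'$ so large that the bound in Lemma~\ref{lem:conc} is at most $2e^{-d}$. For large $d$ we have $N\le d^{3k}$, so all the $\calE_i$ hold except with probability $d^{-2k}$. The total failure probability is at most $d^{-1}$, and $n=2^\ell N$ is as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

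\paragraph{Part (i).} Take $\kappa=6$ if $k<25$, and $\kappa=25$ otherwise. Let $H=-p\log p-(1-p)\log(1-p)$ with $p=1/(2\kappa)$, so that $m\le e^{tH}$. Choose the largest $s$ for which $e^{tH}\le d^{1-2/k}$. Then $\ell=q(1-2/k)H^{-1}\log d-O(1)$, and Theorem~\ref{thm:sketch} gives (i) with
\[
\alpha_k=\frac k2-q\Big(1-\frac2k\Big)\frac{\log(1/\rho_\kappa)}{H},\qquad
\beta_k=1+q\Big(1-\frac2k\Big)\frac{\log2}{H}.
\]
For $\kappa=6$ we have $H=0.2868\ldots$ and $\log(1/\rho_\kappa)=0.0075\ldots$. For $\kappa=25$ we have $H=0.0980\ldots$ and $\log(1/\rho_\kappa)=0.0634\ldots$. In both cases $\alpha_k<k/2$, and
\[
\alpha_k-\beta_k\ge(k-2)\left(\frac12-\frac{\log(2/\rho_\kappa)}{\kappa H}\right)>0.
\]
For $k\ge25$ we have $q(1-2/k)\ge(k-26)/25$ and $\log(1/\rho_{25})/H>5/8$. Hence $\alpha_k\le k/2-(k-26)/40<0.475k+1$. For $k<25$ this bound follows from $\alpha_k<k/2$.

\paragraph{Part (ii).} If $\eta<d^{-k/4}$, the $d^k$ coordinate tensors will do. Otherwise put $\eta'=\eta^2/2\ge d^{-k}$. The unit rank-one tensors have an $\eta'$-net in Frobenius norm with at most $\exp(Cd\log d)$ elements. Draw one dictionary with $\kappa$ and $s$ as above and
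\[
N=\big\lceil C'd\log d\,(\eta'^{-2}+b/\eta')\big\rceil,
\]
and let $\calL$ be its span. Its size $2^\ell N$ is as claimed. Apply Lemma~\ref{lem:conc}, with accuracy $\eta'$, to each element of the net. The truncated average in that lemma always lies in $\calL$. For large $C'$, a union bound therefore gives a dictionary for which every unit rank-one tensor is within $2\eta'=\eta^2$ of $\calL$ in spectral norm.

Let $\bY\perp\calL$. For a unit rank-one tensor $\bv$ with approximant $\bB\in\calL$, we have $\langle\bY,\bv\rangle=\langle\bY,\bv-\bB\rangle\le\eta^2\|\bY\|_*$. Consequently
\begin{equation}\label{eq:null}
\|\bY\|_\F^2\le\|\bY\|\,\|\bY\|_*\le\eta^2\|\bY\|_*^2.
\end{equation}
By duality,
\[
\min_{\bB\in\calL}\|\bA-\bB\|=\max\{\langle\bA,\bY\rangle:\bY\perp\calL,\ \|\bY\|_*\le1\}\le\eta\|\bA\|_\F.
\]
For the last claim, apply \eqref{eq:null} to $\bY=\tilde\bA-\bA$, whose nuclear norm is at most $2\|\bA\|_*$. \qed

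\subsection{Proof of Theorem~\ref{thm:norm}}\label{sec:norm}

We turn $g$ into $\sum_\tau g_\tau\bW_\tau$ by removing its binary modes one at a time and distributing each among $\kappa$ other modes. Put $\theta=\sqrt{2/\kappa}$ and $\mu=2^{1/4}\rho_\kappa$. We need the following scalar bound, which is proved in the Appendix.

\begin{lemma}\label{lem:scalar}
For all $y_2,\dots,y_\kappa\in\CC$,
\[
(1+\theta^2/2)^2+\theta^2|y_2+\cdots+y_\kappa|^2\le\mu^2\prod_{j=2}^\kappa(1+|y_j|^2).
\]
\end{lemma}

The next lemma bounds the cost of one step, uniformly in the dimensions of the spaces involved. The norm of a multilinear form is its largest modulus on unit vectors.

\begin{lemma}\label{lem:split}
Let $X_0,X_1$ be multilinear forms on complex Euclidean spaces $V_1,\dots,V_p$, where $p\ge\kappa$. Suppose that $|X_0|^2+|X_1|^2\le\Lambda^2$ whenever all arguments are unit vectors. Replace $V_j$ by the orthogonal sum $V_j\oplus V_j$ for $j\le\kappa$, and define
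\[
Y\big((a_1,b_1),\dots,(a_\kappa,b_\kappa),\,\cdot\,\big)=X_0(a_1,\dots,a_\kappa,\cdot)+\theta\sum_{j=1}^\kappa X_1(a_1,\dots,a_{j-1},b_j,a_{j+1},\dots,a_\kappa,\cdot),
\]
where the dot stands for the last $p-\kappa$ arguments. Then $Y$ has norm at most $\mu\Lambda$.
\end{lemma}

\begin{proof}
Fix unit vectors in the last $p-\kappa$ arguments and omit them from the notation. Let $\|a_j\|^2+\|b_j\|^2=1$ for $j\le\kappa$. By continuity we may assume that every $a_j$ is nonzero. Write
\[
b_j=y_ja_j+w_j\ \text{ with }w_j\perp a_j,\qquad c_j=(1+|y_j|^2)^{-1/2},\qquad v_j=a_j/c_j.
\]
Then $v_j\perp w_j$ and $\|v_j\|^2+\|w_j\|^2=1$. After relabeling, $c_1=\min_jc_j$. For $i=0,1$, consider the polynomial
\[
F_i(z)=X_i\Big(v_1+z\frac{c_1}{c_1}w_1,\ \dots,\ v_\kappa+z\frac{c_1}{c_\kappa}w_\kappa\Big).
\]
When $|z|=1$, all arguments have norm at most one, so $|F_0(z)|^2+|F_1(z)|^2\le\Lambda^2$. Put $\sigma=y_2+\cdots+y_\kappa$ and $\gamma=c_1y_1$. By multilinearity,
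\begin{align*}
\frac{Y}{c_1\cdots c_\kappa}&=F_0(0)+\theta(y_1+\sigma)F_1(0)+\frac{\theta}{c_1}F_1'(0)\\
&=F_0(0)+\theta\sigma F_1(0)+\frac{\theta}{c_1}\big(F_1'(0)+\gamma F_1(0)\big).
\end{align*}
Apply Parseval's identity on the unit circle to $(1+\gamma z)F_0(z)$ and $(1+\gamma z)F_1(z)$, and keep three of the coefficients. Since $|1+\gamma z|^2$ has mean $1+|\gamma|^2$, we get
\[
|F_0(0)|^2+|F_1(0)|^2+|F_1'(0)+\gamma F_1(0)|^2\le(1+|\gamma|^2)\Lambda^2.
\]
The Cauchy--Schwarz inequality now gives $|Y|^2\le\Lambda^2c_2^2\cdots c_\kappa^2\,Q$, where, using $c_1^2=1-|\gamma|^2$,
\begin{align*}
Q&=(1+|\gamma|^2)\big[c_1^2(1+\theta^2|\sigma|^2)+\theta^2\big]\\
&=(1-|\gamma|^4)(1+\theta^2|\sigma|^2)+\theta^2(1+|\gamma|^2)\\
&\le1+\theta^2|\sigma|^2+\theta^2+\big(\theta^2|\gamma|^2-|\gamma|^4\big)\\
&\le(1+\theta^2/2)^2+\theta^2|\sigma|^2.
\end{align*}
By Lemma~\ref{lem:scalar}, $|Y|\le\mu\Lambda$.
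\end{proof}

\paragraph{Completing the proof of Theorem~\ref{thm:norm}.} If $X_0$ and $X_1$ are the two slices of a tensor along a mode of size two, then the best $\Lambda$ in Lemma~\ref{lem:split} is the complex spectral norm of that tensor. Regard $g$ as a tensor with $k$ modes of size one and $\ell$ modes of size two. The latter are labeled by pairs $(i,a)\in[q]\times[t]$, and mode $(i,a)$ records whether $a\in T_i$. Apply Lemma~\ref{lem:split} to each of them in turn, distributing mode $(i,a)$ among the $\kappa$ modes of group $i$. In each such mode $j$, let the second summand of $V_j\oplus V_j$ record that $a$ belongs to a set $I_j$.

After $\ell$ steps we have a $k$th order tensor of norm at most $\mu^\ell\|g\|_\CC$. Its first $q\kappa$ modes are indexed by all subsets $I_j\subset[t]$. An entry vanishes unless the sets within each group are pairwise disjoint. In that case it equals $\theta^{\sum_j|I_j|}g_\tau$, where $T_i$ is the union of the sets in group $i$.

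Restricting each of these modes to the sets of size $s$ does not increase the norm, and leaves the tensor
\[
\theta^{\ell/2}M^{q/2}\sum_{\tau\in\calT}g_\tau\bW_\tau.
\]
The number $M$ is the largest of at most $t^\kappa$ multinomial coefficients whose sum is $\kappa^{t/2}$. Hence
\[
\theta^{\ell/2}M^{q/2}\ge(\theta^2\kappa)^{\ell/4}t^{-q\kappa/2}\ge2^{\ell/4}t^{-k/2}.
\]
The theorem follows, since $2^{-1/4}\mu=\rho_\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:orth}}

We have $1\le\nu_k(d,\eta)$ and $1\le n_0(d_\eta,\eta)\le d_\eta^k$. The lower bound is therefore trivial when $d_\eta$ is bounded.

\paragraph{The upper bound.} It suffices to treat tensors of side exactly $d$, because the bound increases with $d$. Let $\|\bA\|_\F=1$ and $d'=\min\{d,\lceil4k^2/\eta^2\rceil\}$. Let $P_j$ be the projection on the $d'$ leading left singular vectors of the $j$th matricization $M_j$ of $\bA$. Then $\|(I-P_j)M_j\|\le\eta/(2k)$. The spectral norm of a tensor is at most that of any of its matricizations, so a telescoping sum gives $\|\bA-P\cdot\bA\|\le\eta/2$. In the bases of singular vectors, $P\cdot\bA$ is supported on a cube of side $d'$ and has Frobenius norm at most one. Apply the result of \cite{XY17} stated in \eqref{eq:goal} and \eqref{eq:XY} to this cube, with accuracy $\eta/2$. The bound follows because $d'\le Cd_\eta$.

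\paragraph{A hard tensor.} For the lower bound we use a random tensor with many more degrees of freedom than the bases have. Let $V=(v_{ij})_{i\in[r],j\in[k]}$ consist of independent uniform unit vectors in $\RR^d$, and let
\[
\bA(V)=\sum_{i=1}^rv_{i1}\otimes\cdots\otimes v_{ik}.
\]
The following standard estimates are verified in the Appendix.

\begin{lemma}\label{lem:random}
There is a constant $K\ge1$, depending only on $k$, such that for large $d$ and $r\le d^{k-1}$, each of the following holds with probability at least $0.9$:
\begin{enumerate}
\item[(a)] $r/2\le\|\bA(V)\|_\F^2\le2r$;
\item[(b)] $\|\bA(V)\|\le K$;
\item[(c)] all entries of $\bA(V)$ have modulus at most $\lambda:=K\sqrt r\,d^{-k/2}\log^{(k+1)/2}d$.
\end{enumerate}
\end{lemma}

Assume that $d$ is large and $C_0d\le r\le d^{k-1}$, with $C_0$ to be chosen. Let $\calS$ be the closed set of all $V$ that satisfy (c). We use concentration on products of spheres \citep[Chapter 6]{MS86}: if $\calS$ has measure at least $1/2$, then the Euclidean distance from $V$ to $\calS$ satisfies
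\[
\PP\big(\mathrm{dist}(V,\calS)>x\big)\le2e^{-c_0dx^2},
\]
where $c_0>0$ is an absolute constant.

Let $\delta=1/(8kK)$. The orthogonal group has a $\delta$-net in operator norm with at most $(3/\delta)^{d^2}$ elements. For any fixed orthogonal $U=(U_1,\dots,U_k)$, the array $UV=(U_jv_{ij})$ has the same law as $V$. So the probability that $\mathrm{dist}(UV,\calS)>\delta\sqrt r$ for some $k$-tuple $U$ from the net is at most
\[
2(3/\delta)^{kd^2}e^{-c_0\delta^2dr}.
\]
This is less than $1/2$ if $C_0$ is large enough. Fix a $V$ that avoids this event and satisfies (a) and (b), and let $\bA=\bA(V)$.

\paragraph{A lower bound in every basis.} Let $U$ be any $k$-tuple of orthogonal matrices. Replacing $U$ by a nearest tuple from the net moves $UV$ by at most $\delta\sqrt{kr}$. Hence some $V'\in\calS$ is within $2\delta\sqrt{kr}$ of $UV$. Put $\bY=\bA(V')$. A telescoping sum and the Cauchy--Schwarz inequality give
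\[
\|U\cdot\bA-\bY\|_*\le\sum_{i,j}\|U_jv_{ij}-v_{ij}'\|\le2k\delta r.
\]
By (a) and (b), $\langle U\cdot\bA,\bY\rangle\ge r/2-2kK\delta r=r/4$.

Now suppose that $\bS$ has $n$ nonzero entries and $\|U\cdot\bA-\bS\|\le1/8$. Since $\|\bY\|_*\le r$, we have $\langle\bS,\bY\rangle\ge r/8$. Since $V'$ satisfies (c), the moduli of the entries of $\bS$ sum to at least $r/(8\lambda)$. On the other hand, $\|\bS\|\le K+1$. This bounds every entry of $\bS$, and also the Euclidean norm of each of its $d^{k-1}$ fibers along the first mode. Therefore
\[
\frac{r}{8\lambda}\le(K+1)\min\big\{n,\ (nd^{k-1})^{1/2}\big\},
\]
which gives
\begin{equation}\label{eq:lower}
n\ge c\,\frac{rd+\sqrt r\,d^{k/2}}{\log^{k+1}d}.
\end{equation}

\paragraph{Completing the proof of Theorem~\ref{thm:orth}.} Given $d$ and $\eta$ with $d_\eta$ large, put
\[
r_0=\lfloor1/(128\eta^2)\rfloor,\qquad d'=\min\{d,\lfloor r_0/C_0\rfloor\},\qquad r=\min\{r_0,(d')^{k-1}\}.
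\]
Then $d'$ is of the same order as $d_\eta$. Because $k\ge3$ and $d'\ge C_0$, we have $C_0d'\le r\le(d')^{k-1}$. The tensor constructed above with side $d'$ satisfies $\eta\|\bA\|_\F\le\eta\sqrt{2r}\le1/8$. Since $\|\bA-U\cdot\bS\|=\|U^\top\cdot\bA-\bS\|$, inequality \eqref{eq:lower} with $d'$ in place of $d$ bounds $\nu(\bA,\eta)$ from below. Its numerator is of order $d'/\eta^2+(d')^{k/2}/\eta$ if $r=r_0$, and is at least $(d')^k$ otherwise. In both cases it is at least $c\,n_0(d_\eta,\eta)$. \qed

\appendix
\section{Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:scalar}}

Replacing $y_j$ by $|y_j|$, we may assume that $y_j\ge0$. For an angle $\phi$, consider the symmetric multilinear form
\[
(1+\theta^2/2)\cos\phi\prod_{j=2}^\kappa a_j+\theta\sin\phi\sum_{j=2}^\kappa b_j\prod_{2\le i\le\kappa,\ i\ne j}a_i
\]
in the $\kappa-1$ vectors $(a_j,b_j)\in\RR^2$. Evaluate it at $(a_j,b_j)=(1,y_j)/\sqrt{1+y_j^2}$, square it and maximize over $\phi$. The result is
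\[
\frac{(1+\theta^2/2)^2+\theta^2(y_2+\cdots+y_\kappa)^2}{\prod_{j=2}^\kappa(1+y_j^2)}.
\]
By the theorem of \cite{Banach38}, a symmetric multilinear form on a real Euclidean space attains its norm at equal arguments. This ratio is therefore at most
\[
\max_{x\ge0}\ \frac{(1+\theta^2/2)^2+\theta^2(\kappa-1)^2x}{(1+x)^{\kappa-1}}.
\]
The derivative in $x$ has the sign of a decreasing linear function. With $\theta^2=2/\kappa$, it vanishes at
\[
x=\frac{\kappa^2-4\kappa-1}{2\kappa(\kappa-1)(\kappa-2)}>0.
\]
The value there is $\theta^2(\kappa-1)(1+x)^{-(\kappa-2)}$, which equals $\sqrt2\rho_\kappa^2=\mu^2$ by \eqref{eq:rho}. \qed

\subsection{Proof of Lemma~\ref{lem:random}}

(a) We have
\[
\|\bA(V)\|_\F^2=r+2\sum_{i<i'}\prod_{j=1}^k\langle v_{ij},v_{i'j}\rangle.
\]
The products are centered and uncorrelated, and each has variance $d^{-k}$. By Chebyshev's inequality, (a) fails with probability at most $8d^{-k}$.

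(b) Fix a unit rank-one tensor $\bu=u_1\otimes\cdots\otimes u_k$ with unit factors. Then $\langle\bA(V),\bu\rangle$ is a sum of $r$ independent copies of the symmetric variable $X=\prod_j\langle v_{1j},u_j\rangle$. For integers $p\ge1$,
\[
\EE X^{2p}=\prod_{a=0}^{p-1}\Big(\frac{2a+1}{d+2a}\Big)^k\le d^{-k}\prod_{a=1}^{p-1}\Big(\frac{2a+1}{d}\Big)^2\le(2p)!\,d^{2-k-2p}.
\]
The first inequality holds because each fraction on its left is at most one and $k\ge2$. It follows that
\[
\EE e^{dX/2}\le1+d^{2-k}\sum_{p\ge1}4^{-p}\le\exp(d^{2-k}).
\]
Since $r\le d^{k-1}$, we obtain $\PP(|\langle\bA(V),\bu\rangle|>x)\le2\exp(d-dx/2)$. A union bound over a product of $1/(2k)$-nets proves (b).

(c) By the Gaussian tail bound for the coordinates of a uniform unit vector, with probability at least $0.95$ all $rkd\le kd^k$ coordinates of the $v_{ij}$ have modulus at most $C(d^{-1}\log d)^{1/2}$. Condition on these moduli. Each entry of $\bA(V)$ is then a sum of $r$ terms with independent uniform signs, each of modulus at most $C^k(d^{-1}\log d)^{k/2}$. Hoeffding's inequality and a union bound over the $d^k$ entries give (c). \qed

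\end{document}
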